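# The Quantum Occam Constant: The Cost of Model Mismatch under Few-Copy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agnostic learner for $G$-gate pure states receives copies of an arbitrary source $\rho$ and returns a circuit with trace-distance error at most $C_0d_G(\rho)+\epsilon$, where $d_G(\rho)$ is the error of the best circuit. We ask how small $C_0$ can be when only a bounded number of copies is measured jointly. At the Occam rate of $\widetilde O(G/\epsilon^2)$ copies, the answer is exactly $2/\sqrt3$. Single-copy Clifford measurements attain it, and any smaller constant at this rate requires joint measurements on $\widetilde\Omega(1/\epsilon)$ copies, already for three gates. With $k$-copy measurements and polynomially many copies, the optimal constant is $1+\Theta((2k)^{-k-1})$. This order is reached with $\widetilde O_k(G/\epsilon^2+1/\epsilon^{k+1})$ copies, and improving it with bounded blocks costs both another jointly measured copy and another power of $1/\epsilon$. When the spectrum of the source is known, we determine the constant exactly for every $k$ in terms of a Zolotarev polynomial.

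## I. Introduction

A circuit model of a laboratory state is rarely exact. The model is pure and has a short description, while the source is mixed and may have none. Bang, Cho and Jae [1] quantify this mismatch by $d_G(\rho)$, the trace distance from the source to the nearest $G$-gate state. Their agnostic Occam theorem provides a $G$-gate state $\sigma$ with

$$D(\rho,\sigma)\le C_0\,d_G(\rho)+\epsilon \tag{1}$$

from $\widetilde O(G/\epsilon^2)$ copies. It allows a collective measurement on all the copies and leaves $C_0$ unspecified.

This constant multiplies the one term that more data do not remove. For classical distributions, its optimal value for a learner that must answer from the class is 3 [2]. Pure hypotheses change the problem. Their fidelity with the source is linear in $\rho$ and easy to measure. Their trace distance is nonlinear, and can rank the same hypotheses differently. The best $C_0$ should therefore depend on how many copies can be measured together.

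We determine this dependence. Our first result is an adaptive single-copy Occam theorem with $C_0=2/\sqrt3\approx1.155$. Our second is a $k$-copy learner with $C_0=1+O((2k)^{-k-1})$, whose additional cost does not depend on $G$. Our third is a lower bound governed by a sequence $\zeta_1=2/\sqrt3$, $\zeta_2\approx1.0095,\ldots$ from polynomial approximation. A constant below $\zeta_k$ needs exponentially many copies if blocks have size $k$, and $\Omega(\epsilon^{-k-2})$ copies for every fixed block size. Thus larger blocks alone do not help, and neither do polynomially more samples alone.

## II. Few-copy learning of circuit states

### A. Learners and the Occam constant

Let $D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The class $\mathcal S_{n,G}$ consists of the states prepared from $|0^n\rangle$ by at most $G$ arbitrary two-qubit gates on arbitrary pairs, with one-qubit gates absorbed into them. Put $d_G(\rho)=\min_{\psi\in\mathcal S_{n,G}}D(\rho,\psi)$. From Ref. [1] we use only Lemma 1: the class has an $\epsilon$-net of logarithmic size $O(G\log(2nG/\epsilon))$. A unit vector and its projector share a letter, and $0<\epsilon,\delta\le1/3$.

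An *$m$-copy learner* receives $M$ copies in blocks of $m$. It measures each block with any POVM, which may depend on earlier outcomes, and keeps only classical information between blocks. Its output lies in $\mathcal S_{n,G}$. For $\alpha\ge2$, the *Occam constant* $\kappa(m,\alpha)$ is the infimum of the $C_0$ for which an $m$-copy learner achieves Eq. (1) with probability $2/3$, for all $n,G,\epsilon,\rho$, using

$$M\le \mathrm{poly}(n,G,\log(1/\epsilon))\,\epsilon^{-\alpha}.$$

We use two standard tools [3]. Measuring $\rho$ in a random Clifford basis gives a unit-trace *shadow* $\tilde\rho$ with $\mathbb E\tilde\rho=\rho$ and $\operatorname{Var}\operatorname{Tr}(O\tilde\rho)\le3\operatorname{Tr}O^2$ for Hermitian $O$. The median of means of $T\ge C\log(1/\delta)$ samples of variance $v$ has error at most $C\sqrt{v\log(1/\delta)/T}$ with probability $1-\delta$.

### B. Trace distance as a moment problem

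For pure $\psi$, the matrix $X=\rho-\psi$ is traceless and has at most one negative eigenvalue. Its smallest eigenvalue is therefore $-D$, where $D=D(\rho,\psi)$, and

$$\|X\|=D,\qquad D^j\le\operatorname{Tr}X^j\le2D^j\quad(j\text{ even}). \tag{2}$$

For $a\ge0$ and a finitely supported positive measure $\nu$ on $[0,\infty)$, let $\mathsf D(a,\nu)$ be the unique positive solution of

$$x=a+\int\frac{d\nu(t)}{x+t}, \tag{3}$$

with $\mathsf D(0,0)=0$.

**Lemma 1 (Secular equation).** *Let $\rho$ have largest eigenvalue $r$ and remaining eigenpairs $(t_i,v_i)$. Put $a=1-r$ and $\nu_\psi=\sum_i(r-t_i)|\langle v_i|\psi\rangle|^2\delta_{t_i}$. Then $D(\rho,\psi)=\mathsf D(a,\nu_\psi)$, and*

$$\int t^j\,d\nu_\psi=r\langle\psi|\rho^j|\psi\rangle-\langle\psi|\rho^{j+1}|\psi\rangle .$$

*Proof.* For $x>0$, the matrix $\rho+x-\psi$ is singular exactly when $\langle\psi|(\rho+x)^{-1}|\psi\rangle=1$. Multiplying by $r+x$ gives Eq. (3). The moment formula is immediate. ∎

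Given $r$, the quantities $\langle\psi|\rho^j|\psi\rangle$ with $j\le k$ thus fix $k$ moments of $\nu_\psi$. They determine the distance very accurately because the support points of $\nu_\psi$ sum to at most $a$.

### C. The Zolotarev constants

Among real polynomials of the form $x^{k+2}+(\text{degree at most }k)$, let $Z_k$ be the one of least sup norm $E_k$ on $[0,1]$. This is a Zolotarev polynomial [4]. We will see that each of $Z_k\pm E_k$ has exactly one negative root. Let $\zeta_k>1$ be the ratio of these two roots.

**Lemma 2 (Extremal ambiguity).** *Let $\nu,\nu'$ be positive measures on a finite subset of $[0,\infty)$ whose points sum to at most $a$. If their moments of orders $0,\ldots,k-1$ agree, then*

$$\mathsf D(a,\nu')\le\zeta_k\,\mathsf D(a,\nu).$$

*Equality holds for a pair whose supports partition a set of $k+1$ points with sum $a$. Moreover, $\zeta_1=2/\sqrt3$ and $\zeta_k-1\ge c(2k)^{-k-1}$ for an absolute $c>0$.*

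Appendix A gives the proof.

## III. Few-copy Occam theorems

### A. Single-copy theorem

**Theorem 1 (Single-copy Occam theorem).** *From $M$ independent random Clifford measurements, a learner can output $\sigma\in\mathcal S_{n,G_{\max}}$ such that, with probability at least $1-\delta$,*

$$D(\rho,\sigma)\le\min_{1\le G\le G_{\max}}\left[\frac2{\sqrt3}\,d_G(\rho)+C\sqrt{\frac{G\log(2nGM)+\log(1/\delta)}M}\right].$$

*Proof.* Let $F_\psi=\langle\psi|\rho|\psi\rangle$. The measure $\nu_\psi$ has mass $s=r-F_\psi$ and lives on $[0,a]$. Lemma 1 therefore gives $D(D-a)\le s\le D^2-a^2$. Let $\Lambda_\psi\ge a$ solve $\Lambda(\Lambda-a)=s$. Since $a^2+s=\Lambda^2-a\Lambda+a^2\ge\frac34\Lambda^2$,

$$D(\rho,\psi)\le\Lambda_\psi\le\frac2{\sqrt3}D(\rho,\psi). \tag{4}$$

The quantity $\Lambda_\psi$ decreases with $F_\psi$, so it suffices to maximize fidelity accurately enough.

Put $g(\phi,\psi)=(F_\phi-F_\psi)/D(\phi,\psi)$, with $g(\psi,\psi)=0$. We have

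$$F_\phi-F_\psi=(\Lambda_\psi-\Lambda_\phi)(\Lambda_\psi+\Lambda_\phi-a),$$

and the last factor is at least $(\Lambda_\psi+\Lambda_\phi)/2\ge D(\phi,\psi)/2$. Hence

$$\Lambda_\psi-\Lambda_\phi\le2\max\{g(\phi,\psi),0\}. \tag{5}$$

Take nested $1/M$-nets $\mathcal H_G\subset\mathcal S_{n,G}$. The observable $O=(\phi-\psi)/D(\phi,\psi)$ has $\operatorname{Tr}O^2=2$. Allow failure probability $2^{-G}\delta$ at level $G$. The same shadows then give estimates $\tilde g_G$ for all pairs in $\mathcal H_G$, with error $r_G$ of the order of the square root in the theorem. Levels with $r_G\ge1$ can be discarded.

Let $\psi_G$ minimize $\max_{\phi\in\mathcal H_G}\tilde g_G(\phi,\psi)$ over $\psi\in\mathcal H_G$. The true fidelity maximizer scores at most $r_G$, so Eq. (5) gives $\Lambda_{\psi_G}\le\min_{\mathcal H_G}\Lambda+4r_G$.

Now scan the levels upward, in the spirit of Lepskii's method [5]. Start with $\sigma=\psi_1$, and replace $\sigma$ by $\psi_G$ whenever $\tilde g_G(\psi_G,\sigma)>r_G$. A replacement always increases fidelity, so $\Lambda_\sigma$ never increases. After level $G$, Eq. (5) gives $\Lambda_\sigma\le\Lambda_{\psi_G}+4r_G$. Eq. (4) completes the proof. ∎

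### B. The $k$-copy theorem

To reach higher moments, we combine the cyclic-shift test [6] with a shadow, as in Ref. [7], and add a projector $Q$ to reduce the variance. Let $S$ shift $i$ copies cyclically. Measure with Kraus operators $(I\pm S)/2$, obtaining $b=\pm1$. Then measure $Q$ on the last $i-1$ copies, let $\chi$ indicate that all pass, and take a shadow of the first copy.

Weighted by $b$, the state after the first step is $(S\rho^{\otimes i}+\rho^{\otimes i}S^\dagger)/2$. Unweighted, it is $\rho^{\otimes i}$. Therefore

$$\mathbb E[b\chi\tilde\rho]=\rho(Q\rho)^{i-1},\qquad \mathbb E|b\chi\operatorname{Tr}(O\tilde\rho)|^2\le C(\operatorname{Tr}Q\rho)^{i-1}, \tag{6}$$

whenever $O$ or $I-O$ has Hilbert–Schmidt norm at most 1.

With $i\le k$, these data determine $\operatorname{Tr}(\rho-\psi)^j$ for $j\le k$. They also determine the next power sum up to an offset common to all $\psi$. The following lemma turns this into a comparison of distances. Here $\mathrm e$ is Euler's number.

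**Lemma 3 (Rigidity of power sums).** *There is an absolute $C$, and for each $k\ge3$ an $\eta_k>0$, such that the following holds. Let $X,X'$ be traceless Hermitian matrices of equal size, each with at most one negative eigenvalue, and with norms $D>0$ and $D'$. If $|\operatorname{Tr}X^j-\operatorname{Tr}X'^j|\le\eta_kD^j$ for $j\le k$, then*

$$\left|\operatorname{Tr}(-X)^{k+1}-\operatorname{Tr}(-X')^{k+1}-\mathrm e\,(D^{k+1}-D'^{k+1})\right|\le C(2k)^{-k}D^{k+1}.$$

**Theorem 2 ($k$-copy Occam theorem).** *There is an absolute $A$ such that, for every $k$, a $k$-copy learner achieves Eq. (1) with $C_0=1+A(2k)^{-k-1}$ and probability $1-\delta$, using*

$$M=O_k\!\left(\frac{G\log(2nG/\epsilon)}{\epsilon^2}+\frac{\log(1/\delta)}{\epsilon^{k+1}}\right)$$

*copies. For $k=2$, one may take $C_0=1.044$.*

*Proof sketch.* Theorem 1 supplies a reference hypothesis. Single-copy data then group the directions leading away from it into $O_k(1)$ clusters, and Eq. (6) is needed only for their representatives. The learner optimizes against any source consistent with these data. The unknown offset cancels when Lemma 3 is applied to two hypotheses. Appendix B proves the lemma and the theorem in full.

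### C. Sources of known spectrum

The spectrum is known, for example, when an unknown unitary acts on a calibrated mixed input. Lemma 2 then applies directly.

**Theorem 3 (Known spectrum).** *A $k$-copy learner that knows the spectrum of $\rho$ achieves Eq. (1) with $C_0=\zeta_k$ and probability $1-\delta$, using $\widetilde O_k((G+\log(1/\delta))/\epsilon^{2k+2})$ copies.*

*Proof.* Use Eq. (6) with $Q=I$ to estimate $\langle\psi|\rho^j|\psi\rangle$ within $\epsilon^{k+1}$, for $j\le k$ and all $\psi$ in an $\epsilon$-net. Let $\bar D(\psi)$ be the largest $D(\tau,\psi)$ over states $\tau$ with the given spectrum that fit these estimates. Output a minimizer of $\bar D$. Since $D(\rho,\psi)\le\bar D(\psi)$, it suffices to show $\bar D(\psi)\le\zeta_kD(\rho,\psi)+O_k(\epsilon)$.

The measures that Lemma 1 assigns to $\rho$ and $\tau$ live on the same set. Their moments of order below $k$ differ by at most $4\epsilon^{k+1}$. Inverting a Vandermonde matrix, we can make these moments equal by adding mass $O_k(\epsilon^2)$ to each measure at $0,\epsilon,\ldots,(k-1)\epsilon$. Increase $a$ by $k^2\epsilon$ and apply Lemma 2. Substitution in Eq. (3) shows that increasing $a$ by $b$ and adding mass $w$ increases $\mathsf D$ by an amount in $[0,b+\sqrt w]$. This proves the claim. ∎

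## IV. Why the constants cannot be improved

### A. A bottleneck among three-gate states

A lower bound for $\mathcal S_{n,G}$ needs two nearby hypotheses with no useful compromise between them. Although the gates are continuous, the class has two sheets that pass close to one another. Let $\mathcal V=\mathbb C^{16}\otimes|0^{n-4}\rangle$.

**Lemma 4 (Bottleneck).** *For small $\theta>0$ there are orthonormal $\phi,u_0\in\mathcal V$, independent of $n$, with the following properties as $\theta\to0$. For $v\perp\phi$, write $\psi_v\propto\phi+\theta v$.*

1. *The class $\mathcal S_{n,3}$ contains states $\psi_v$ with $v=u_0+o(1)$ and with $v=-u_0+o(1)$.*
2. *For each fixed $R$, if $\psi_v\in\mathcal S_{n,3}$ and $\|v\|\le R$, then $v\in\mathcal V$ and $|\operatorname{Re}\langle u_0|v\rangle|\ge1-o(1)$.*

### B. Lower bound

**Theorem 4 (Cost of passing a Zolotarev constant).** *Fix $k\ge1$ and $1\le C_0<\zeta_k$. There is $c>0$ such that, for all sufficiently small $\epsilon$ and large $n$, every $m$-copy learner achieving Eq. (1) for $G=3$ with probability $2/3$ uses*

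$$M\ge\begin{cases}c\,(2^n/n)^{1/3}&\text{if }m\le k,\\[2pt] c\min\{(2^n/n)^{1/3},\ \epsilon^{-2}(m\epsilon)^{-k}\}&\text{if }m\le1/\epsilon.\end{cases}$$

*The constant and both thresholds depend only on $k$ and $C_0$. The bounds hold even if the spectrum is known.*

*Proof sketch.* The source is tridiagonal on a path of $k+1$ edges from $u_0$ to $\phi$, whose interior vertices are hidden by a random unitary. The product of the edge signs decides which side of the bottleneck is better. A block of $k$ copies cannot involve every edge, and a larger block does so only at high order in $\epsilon$. Appendix C proves the lemma and the theorem in full.

### C. The Occam-constant law

**Corollary 1.** *Let $k=\min\{m,\lfloor\alpha\rfloor-1\}$. Then, with absolute constants $c$ and $A$,*

$$1+c(2k)^{-k-1}\le\zeta_k\le\kappa(m,\alpha)\le1+A(2k)^{-k-1}.$$

*Moreover, $\kappa(m,\alpha)=2/\sqrt3$ if and only if $k=1$.*

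*Proof.* Theorems 1 and 2 give the upper bounds, including $\kappa\le1.044$ for $k\ge2$. If $k=m$, apply the first bound of Theorem 4 at fixed $\epsilon$. Otherwise $\alpha<k+2$, and the second bound applies with $n$ a large multiple of $\log(1/\epsilon)$. Lemma 2 bounds $\zeta_k$. ∎

| Block size | Number of copies | Optimal $C_0$ |
|---|---|---|
| $1$ | polynomial | $2/\sqrt3$ |
| any fixed $m$ | $\widetilde O(G/\epsilon^2)$ | $2/\sqrt3$ |
| $k$ | polynomial | $1+\Theta((2k)^{-k-1})$ |
| any fixed $m\ge k$ | $\widetilde O_k(G/\epsilon^2+1/\epsilon^{k+1})$ | $1+\Theta((2k)^{-k-1})$ |
| $k$, spectrum known | polynomial | $\zeta_k$ |

*Table I. The optimal constant under different resources.*

## V. Implications and relation to previous work

### A. Sample-supported expressibility

Reference [1] concludes that $M$ copies support about $M\epsilon^2$ gates. Theorem 1 shows that this law needs no joint measurements when $C_0\ge2/\sqrt3$. For a smaller constant and bounded blocks, a second cost appears that does not grow with $G$.

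For example, take $1.044\le C_0<2/\sqrt3$ and any fixed $m\ge2$. Then $\widetilde O(G/\epsilon^2)+O(1/\epsilon^3)$ copies suffice. The first term is needed in the circuit-limited regime even for realizable sources [8], and Theorem 4 shows that the second is needed at $G=3$. Removing it requires $m=\widetilde\Omega(1/\epsilon)$.

### B. Relation to hypothesis selection and agnostic tomography

Bădescu and O'Donnell [9] select among general quantum hypotheses with a factor close to 3. Zhao et al. [8] combine that approach with Clifford shadows and nets to learn $G$-gate states. Theorem 1 uses the same measurements and reaches the optimal factor. Agnostic tomography is usually formulated in fidelity [10, 11], and Eq. (4) gives the exact worst-case loss from maximizing fidelity when the goal is trace distance. Reference [12] treats product states in trace distance in polynomial time, with a factor that grows logarithmically as the mismatch vanishes.

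With unrestricted measurements, the trace distance to one pure state can be estimated from $\Theta(\epsilon^{-2})$ copies in any dimension [13]. The barriers in Table I therefore come from the restriction on measurements.

### C. Relation to replica hierarchies

Separations between block sizes are known for testing and estimation [14–16]. The closest work is by Ye, Liu and Deng [16], and we follow their strategy of comparing a random ensemble with its one-block average. Their Haar-assembled ensembles are built from tensor products and mixtures. Our sources also have coherence between known and random vectors, so Appendix C uses a different argument.

They use Chebyshev polynomials to construct spectra whose first $k$ power sums agree and whose next ones differ by $2(2k+2)^{-k}$. They expect this gap to be optimal, and ask for the accuracy at which $k$-copy estimation of $\operatorname{Tr}\rho^{k+1}$ becomes hard. Appendix B shows that the gap is always $O((2k)^{-k})$, which settles both points up to an absolute factor.

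## VI. Summary and discussion

For few-copy learners, the constant in the agnostic Occam bound is set by the smaller of two resources: the block size and the exponent of $1/\epsilon$. At the usual rate it is exactly $2/\sqrt3$, and beyond that rate it approaches 1 superexponentially.

For $k\ge2$ and unknown spectrum, we have determined the excess over 1 only up to an absolute factor. For two copies, the optimal constant lies between $\zeta_2\approx1.0095$ and $1.044$. Whether it always equals $\zeta_k$ remains open. Our learners are not computationally efficient, and the lower bounds concern outputs in $\mathcal S_{n,G}$ and learners with no quantum memory between blocks.

## Appendix A: The Zolotarev extremal problem

For distinct reals $t_0,\ldots,t_l$, the *divided-difference measure* is $\sum_i\delta_{t_i}/\prod_{j\ne i}(t_i-t_j)$. Its signs alternate, it annihilates polynomials of degree below $l$, and it integrates $t^l$ to 1. Any nonzero signed measure annihilating those polynomials has at least $l+1$ support points, and is a multiple of this measure if it has exactly $l+1$. Write $1/\mathsf E(t_0,\ldots,t_l)$ for its total variation. Reduction to few atoms is a classical device in moment problems [17].

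### 1. Reduction to two polynomials

Let $D=\mathsf D(a,\nu)<D'=\mathsf D(a,\nu')$. Then $D>0$, since the masses agree. Keep $D$, $D'$ and the underlying set fixed. Maximize $\int d\nu'/(D'+t)$ over pairs of positive measures with $k$ equal moments and $\int d\nu/(D+t)=D-a$.

This is a bounded linear program with $k+1$ equations, so some optimal pair has at most $k+1$ atoms in total. Passing to it preserves $D$ and does not decrease $D'$. In particular $\nu\ne\nu'$, so there are exactly $k+1$ distinct atoms $t_i$.

Put $w(x)=\prod_i(x-t_i)$, $J=\operatorname{diag}(t_i)$ and $b_i=\sqrt{\nu(t_i)}$. The matrix $\begin{pmatrix}-a&b^T\\ b&J\end{pmatrix}$ has characteristic polynomial

$$w(x)\left(x+a-\int\frac{d\nu(t)}{x-t}\right). \tag{A1}$$

Its roots are real, their sum is at most zero, and $-D$ is the only negative one. The polynomial for $\nu'$ differs by a constant, because the two integrals differ by $O(x^{-k-1})$ at infinity.

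Call $(P,E)$ *admissible* if $P$ is monic of degree $k+2$ with root sum at most zero, $E\ge0$, and both $P\pm E$ are real-rooted with at most one negative root. Write $-D'\le-D$ for their smallest roots. It remains to maximize $D'/D$ over admissible pairs.

### 2. The extremal pair

Normalize $D'=1$. All roots then lie in $[-1,1]$, so $D$ attains a minimum. Any $P$ with simple nonzero roots, exactly one of them negative, and zero root sum is admissible with small $E>0$. Thus the minimizer has $D<1$ and $E>0$. Also $D>0$: otherwise one polynomial is $x^{k+2}$, and the other is not real-rooted.

The set $\{|P|<E\}$ consists of $k+2$ intervals, each running between a root of $P-E$ and a root of $P+E$. The first is $(-1,-D)$, and the others lie in $[0,\infty)$. Let $y_1<\dots<y_k$ be the critical points separating those others, and let $y_0=0$. Then

$$(-1)^{k+1-i}P(y_i)\ge E\quad(0\le i\le k),\qquad [x^{k+1}]P\ge0, \tag{A2}$$

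where brackets denote a coefficient. We also have $\sum_iy_i\le D$. Indeed, the polynomial vanishing at $-D$ has a distinct root at or above each $y_i$, and its nonnegative roots sum to at most $D$.

Conversely, a nearby polynomial of degree $k+2$ satisfying Eq. (A2) at the same points is admissible after division by its leading coefficient. This follows from the intermediate value theorem.

Suppose one of the $k+2$ inequalities is strict. Consider the other $k+1$ linear functionals, together with evaluation at $-1$ and $-D$. We claim they are independent on polynomials of degree at most $k+2$. This is clear if all are evaluations. Otherwise, a polynomial killed by the $k+2$ evaluations is a multiple of

$$(x+1)(x+D)\prod_{j\ne i}(x-y_j),$$

whose $x^{k+1}$ coefficient is $1+D-\sum_{j\ne i}y_j>0$. This proves the claim. We can therefore perturb $P$ so as to move the simple root $-D$ toward zero, while preserving Eq. (A2) and the root $-1$. That contradicts minimality.

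All inequalities are thus equalities. If $L$ is the right end of the last interval, then $|P|\le E$ on $[0,L]$, with alternating extreme values at $0,y_1,\ldots,y_k,L$. Since $[x^{k+1}]P=0$, Chebyshev's alternation theorem [4] gives $P(x)=L^{k+2}Z_k(x/L)$. Hence $\zeta_k$ is well defined and is the maximal ratio.

### 3. Equality and size

Take $t_i=y_i$ and $\nu_\pm(t_i)=-(P(t_i)\pm E)/w'(t_i)$. At each node one weight is zero and the other is $2E/|w'(t_i)|$. Partial fractions put $P\pm E$ in the form (A1), with $a=\sum_it_i$. The difference $\nu_+-\nu_-$ is a multiple of the divided-difference measure. This gives the equality case.

For $k=1$, the two root lists are proportional to $(-\sqrt3,0,\sqrt3)$ and $(-2,1,1)$, so $\zeta_1=2/\sqrt3$. For $k=2$, they are $(-2u,0,u,u)$ and $(-1-2v,v,v,1)$. Equating power sums gives $3u^2=3v^2+2v+1$ and $u^3=v(1+v)^2$. Hence $v\approx0.28443$ and $\zeta_2\approx1.0095$.

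For general $k$, take $a=1$ and $t_i=(1-\cos(\pi i/k))/(k+1)$, which sum to 1. Applying the divided difference to the monic Chebyshev polynomial gives $\mathsf E=2(2k+2)^{-k}$. Let $\nu,\nu'$ be the positive and negative parts of that measure, scaled to mass $1/k$ each. Both solutions of Eq. (3) lie in $[1,1+1/k]$. On this interval,

$$\left|\int\frac{d(\nu-\nu')}{x+t}\right|=\frac{2\mathsf E}{k\prod_i(x+t_i)}\ge\frac{\mathsf E}{2\mathrm ek},$$

and $x-1-\int d\nu/(x+t)$ has slope at most 2. Thus $\zeta_k-1\ge\mathsf E/(8\mathrm ek)$, which proves Lemma 2. ∎

## Appendix B: Learning with an unknown spectrum

### 1. Proof of Lemma 3

First, distinct nonnegative nodes satisfy

$$\mathsf E(t_0,\ldots,t_l)\le\left(\frac{t_0+\dots+t_l}{2l}\right)^l. \tag{B1}$$

To see this, normalize the absolute divided-difference measure to a probability measure. Its Jacobi matrix is tridiagonal, with eigenvalues $t_i$ and off-diagonal entries $b_1,\ldots,b_l>0$. The product $b_1\cdots b_l$ is the $L^2$ norm of the monic orthogonal polynomial of degree $l$. This is at least its $L^1$ norm, which is at least $\mathsf E$. Testing the matrix on $(1,-1,1,\ldots)$ gives $2\sum b_i\le\sum t_i$, and the arithmetic–geometric mean inequality gives Eq. (B1). Also, directly from the definition, adding a node multiplies $\mathsf E$ by at most $y$ if all nodes lie in $[0,y]$.

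*Exact matching.* Scale so that $D=1$. Implied constants below are absolute. Eq. (2), for the even $j\in\{k-1,k\}$, gives $D'\in[1/2,2]$ and $D'=1+O(1/k)$.

Append $k$ fixed distinct positive numbers of sum $1/k$ to both eigenvalue lists. For small $\eta_k$, the inverse function theorem lets us perturb one appended set so that the first $k$ power sums agree exactly. The next power sum changes by at most $(2k)^{-k}$. The positive entries of both lists now sum to $2B$, where $B=1+O(1/k)$.

Let $\xi(t)$ be the number of entries above $t$ in the first list minus that in the second. The sums of a function $f$ over the lists differ by $\int f'\xi$. Thus $\xi$ annihilates polynomials of degree below $k$, and it suffices to prove

$$\left|\int g\,\xi\right|=O((2k)^{-k-1}),\qquad g(t)=t^k(1-\mathrm e\,\mathbf 1_{t<0}). \tag{B2}$$

*Reduction to $k+1$ nodes.* Assume $\xi\ne0$. By Carathéodory's theorem, replace $\xi\,dt$ by a finitely supported measure with the same sign as $\xi$ at each atom. We preserve the $k$ vanishing moments, the integral of $g$, and the total variation on $(0,\infty)$, and we place no atom at zero.

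Now maximize $|\int g|$ over the weights, keeping their signs, the moments and that total variation. The feasible set is a polytope with $k+1$ equations. It is bounded because $\xi$ has a single sign on the negative axis. An optimal vertex $\omega$ is therefore $\gamma$ times the divided-difference measure of nodes $t_0<\dots<t_k$. The sign of $\xi$ alternates along these nodes, so only $t_0$ can be negative.

*The trace budget.* Let $R$ be the right end of the support of $\xi$. Put $V=\int_0^\infty|\xi-\operatorname{sgn}\xi|$ and $y=R+V$. Then $y$ bounds both $t_k$ and $|\omega|((0,\infty))$. Let $S$ be the sum of the positive nodes other than $t_k$. We claim that

$$y\le2(B-S). \tag{B3}$$

Indeed, $\sum_{t>0}t\,|\text{jump of }\xi\text{ at }t|\le2B$. Since $\xi$ is integer-valued, each absolute jump is the sum of those of $\operatorname{sgn}\xi$ and $\xi-\operatorname{sgn}\xi$. The latter contribute at least $V$. The former contribute the sum of both endpoints of all maximal intervals of constant nonzero sign in $(0,\infty)$. Each node counted in $S$ lies in its own interval, below that interval's right end and the next one's left end. These endpoints thus sum to at least $2S+R$, which proves the claim.

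We use repeatedly that $(B-S)^pS^{k-2}=O(k^{-p})$ for $0\le S\le B$ and $p=2,3$.

*Case $t_0>0$.* Here $\int g\,d\omega=\gamma$. Eqs. (B1) and (B3) give

$$|\gamma|\le y\,\mathsf E(t_0,\ldots,t_k)\le y^2\left(\frac S{2k-2}\right)^{k-1}=O((2k)^{-k-1}).$$

*Case $t_0=-\lambda<0$.* Here $\lambda$ lies between 1 and $D'$, and

$$\int g\,d\omega=\gamma(1-\mathrm e/\Pi),\qquad \Pi=\prod_{j\ge1}(1+t_j/\lambda).$$

The variation of $\omega$ on the positive nodes gives

$$|\gamma|\le y(\lambda+t_k)\,\mathsf E(t_1,\ldots,t_k)=O(y^2)\left(\frac S{2k-4}\right)^{k-2}.$$

Moreover, $\sum_{j\ge1}t_j=B+O(B-S)$ and $\sum_{j\ge1}t_j^2=O(y)$. Hence $\log\Pi=1+O(B-S+1/k)$. Since $\Pi\ge1$, we get $|1-\mathrm e/\Pi|=O(B-S+1/k)$. The product is $O(k^{-3})(2k-4)^{-(k-2)}$, which proves Eq. (B2). ∎

For two density matrices, the same argument has only the first case. If their first $k$ power sums agree within $\eta_k$, the next ones differ by $O((2k)^{-k})$. This is the bound used in Sec. V C.

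### 2. The learner of Theorem 2

Let $\mathcal H\subset\mathcal S_{n,G}$ be an $\epsilon$-net of size $K$. Let $\psi_*\in\mathcal H$ be closest to $\rho$, at distance $d$. Fix a sufficiently small $\eta=\eta(k)$.

*Step 1.* One level of Theorem 1 finds $\psi_0\in\mathcal H$ with $D(\rho,\psi_0)\le2d/\sqrt3+\epsilon$. Put $Q=I-\psi_0$. For any state $\tau$, define

$$\Delta_\tau=\tau-\psi_0,\qquad W_i(\tau)=\Delta_\tau(Q\Delta_\tau)^{i-1},\qquad\lambda_\tau=\max\{D(\tau,\psi_0),\epsilon\}.$$

Both $\|\Delta_\tau\|$ and $\operatorname{Tr}Q\tau$ are at most $\lambda_\tau$. For each $\psi\in\mathcal H$, choose a unit vector $y_\psi\perp\psi_0$ with $\psi\in\operatorname{span}\{\psi_0,y_\psi\}$. Call the set of these vectors $\mathcal Y$.

*Step 2.* Use single-copy shadows to estimate the matrix elements of $W_1(\rho)$ on $\mathcal Y\cup\{\psi_0\}$ within $\eta\epsilon$. This gives estimates $\tilde q$ of $q_\rho(y,y')=\langle y-y'|\rho|y-y'\rangle$ within $4\eta\epsilon$. Choose $\mathcal R\subset\mathcal Y$ of size at most $(3/\sqrt\eta)^{2/\eta}$ that minimizes $\max_{y}\min_{y'\in\mathcal R}\tilde q(y,y')$.

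This minimum is at most $9\eta\lambda_\rho$. Indeed, $Q\rho Q$ has at most $1/\eta$ eigenvalues above $\eta\lambda_\rho$. Take a maximal subset of $\mathcal Y$ whose projections on their eigenspace are $\sqrt\eta$-separated. It has the permitted size, and every $y$ has a representative in it with $q_\rho\le5\eta\lambda_\rho$.

*Step 3.* For $2\le i\le k$, we have $W_i(\rho)=\rho(Q\rho)^{i-1}$. Use Eq. (6) to estimate $\operatorname{Tr}QW_i(\rho)$ and the matrix elements of $W_i(\rho)$ on $\mathcal R\cup\{\psi_0\}$. There are $O_k(1)$ quantities, with variances $O(\lambda_\rho^{i-1})$. Since $\lambda_\rho\ge\epsilon$, a total of $O_k(\epsilon^{-k-1}\log(1/\delta))$ copies gives errors at most $\eta\lambda_\rho^i$.

*Step 4.* Choose a state $\tau$ for which every estimated quantity of degree $i$ is within $\eta\lambda_\tau^i$ of its estimate. Output the $\sigma\in\mathcal H$ closest to $\tau$.

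Steps 1 and 2 use $O_k(\log(K/\delta)/\epsilon^2)$ copies. With probability $1-\delta$ all estimates succeed, and then $\rho$ itself is a valid choice in Step 4.

### 3. Analysis

Put $\lambda=\max\{\lambda_\rho,\lambda_\tau\}$. If $y'\in\mathcal R$ represents $y$, then $q(y,y')\le13\eta\lambda$ for both states. For either state and $i\ge2$,

$$\|W_i(y-y')\|\le\lambda^{i-1}\sqrt{\lambda\, q(y,y')}=O(\sqrt\eta\,\lambda^i).$$

All matrix elements of $W_i(\rho)-W_i(\tau)$ on $\mathcal Y\cup\{\psi_0\}$ are therefore $O(\sqrt\eta\,\lambda^i)$.

Let $\psi\in\mathcal H$ be within $3\lambda$ of $\psi_0$, and put $Y=\psi_0-\psi$. Expand $\operatorname{Tr}(\Delta+Y)^j$ into words, inserting $I=Q+\psi_0$ between cyclically adjacent factors $\Delta$. Each term is either $\operatorname{Tr}QW_j$ or a product of entries of $Y$ and the $W_i$ in the basis $\{\psi_0,y_\psi\}$, of total degree $j$. For $j\le k+1$, only the word $\Delta^{k+1}$ can involve $W_{k+1}$. Hence

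$$\operatorname{Tr}(\rho-\psi)^j-\operatorname{Tr}(\tau-\psi)^j=c_*\mathbf 1_{j=k+1}+O_k(\sqrt\eta\,\lambda^j), \tag{B4}$$

where $c_*=\operatorname{Tr}\Delta_\rho^{k+1}-\operatorname{Tr}\Delta_\tau^{k+1}$ does not depend on $\psi$.

Taking $j=2$ and $\psi=\psi_0$, Eq. (2) gives $\lambda\le2\lambda_\rho\le5\max\{d,\epsilon\}$. Both $\sigma$ and $\psi_*$ are within $3\lambda$ of $\psi_0$. If $d\le\epsilon$, it follows that $D(\rho,\sigma)\le20\epsilon$.

Otherwise $\lambda\le5d$, and for $k\ge3$ Lemma 3 applies to $(\rho-\psi,\tau-\psi)$ for both $\psi=\sigma$ and $\psi=\psi_*$. Subtract the two conclusions. The offset $c_*$ cancels, and $D(\tau,\sigma)\le D(\tau,\psi_*)$, so

$$D(\rho,\sigma)^{k+1}-d^{k+1}\le C'(2k)^{-k}D(\rho,\sigma)^{k+1}.$$

For $k$ above an absolute constant, this gives $D(\rho,\sigma)\le(1+A(2k)^{-k-1})d$. Theorem 1 covers smaller $k$ after enlarging $A$. Finally, use $d\le d_G(\rho)+\epsilon$ and rescale $\epsilon$.

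For the explicit constant at $k=2$, let Step 4 instead minimize $\Phi(\tau-\psi)$, where

$$\Phi(X)=(\operatorname{Tr}X^2)^{3/2}-\beta\operatorname{Tr}X^3,\qquad\beta=2\sqrt2-1.$$

Let $u$ and $v$ be the sums of the squares and cubes of the positive eigenvalues of $X/D$. These eigenvalues sum to 1, so $u^2\le v\le u^{3/2}$. We have $\Phi/D^3=(1+u)^{3/2}+\beta(1-v)$, which is concave in $u\in[0,1]$ at either extreme of $v$. The endpoint values and the tangent at $u=1/2$ give

$$2.828\,D^3\le\Phi\le3.213\,D^3.$$

Thus $\sigma$ is again within $3\lambda$ of $\psi_0$. For $d>\epsilon$, Eq. (B4) gives $\Phi(\rho-\sigma)\le\Phi(\rho-\psi_*)+O(\sqrt\eta)d^3$. Since $3.213/2.828<1.044^3$, Theorem 2 follows. ∎

## Appendix C: The three-gate lower bound

### 1. Proof of Lemma 4

Let $\Omega_{ij}$ be the Bell state $(|00\rangle+|11\rangle)/\sqrt2$ on qubits $i,j$, and put

$$p=(\Omega_{13}\Omega_{24}+i\,\Omega_{14}\Omega_{23})/\sqrt2.$$

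Its marginals on $12$ and $34$ are $I/4$. Its other two-qubit marginals equal $\Omega/2+I/8$, which has full rank and is not a product. In particular, $p$ is entangled across every cut.

The gates of a three-gate state near $p\otimes|0^{n-4}\rangle$ must connect the first four qubits, so they form a tree on exactly those qubits. The last gate joins components of sizes $1+3$ or $2+2$. The marginal on the two qubits it does not touch has rank at most 2 in the first case, and is a product in the second.

Conversely, a four-qubit pure state with a product two-qubit marginal takes three gates: purify the two factors, then act on the purifying pair. Near $p$, therefore, $\mathcal S_{n,3}=\mathcal A\cup\mathcal B$, where $\mathcal A$ and $\mathcal B$ consist of the states in $\mathcal V$ with product marginal on $12$ and on $34$, respectively.

View such a state as a $4\times4$ matrix with rows indexed by qubits $34$. Use polar coordinates $Ue^H$, with $H$ traceless Hermitian and $U$ unitary up to phase. Then $p=(0,U_0)$, where $U_0=(I+i\,\mathrm{SWAP})/\sqrt2$. If $\mathfrak l$ is the real span of the six one-qubit Pauli operators, then

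$$\mathcal A=\{H\in\mathfrak l\},\qquad\mathcal B=\{UHU^\dagger\in\mathfrak l\}.$$

Both are smooth manifolds. Their tangent spaces at $p$ contain all $U$-directions, and their $H$-directions are $\mathfrak l$ and $U_0^\dagger\mathfrak lU_0$.

In terms of Pauli operators, put $H_0=\mathsf Z_1+\mathsf Z_2$ and $L=\mathsf X_1\mathsf X_2$, and let $s=\sqrt\theta$. Since $H_0$ commutes with $U_0$,

$$(sH_0,\ U_0e^{isL})\in\mathcal A,\qquad(se^{-isL}H_0e^{isL},\ U_0e^{isL})\in\mathcal B.$$

These points differ by $\theta(N,0)+o(\theta)$, where $N=-2(\mathsf X_1\mathsf Y_2+\mathsf Y_1\mathsf X_2)$. The operator $N$ is orthogonal to $\mathfrak l$ and commutes with $U_0$. Hence $(N,0)\notin T_p\mathcal A+T_p\mathcal B$.

Magnified by $1/\theta$ about the first point, the two manifolds therefore converge on bounded sets to *disjoint* affine spaces, $T_p\mathcal A$ and $(N,0)+T_p\mathcal B$. Take a shortest segment between them in the Fubini–Study metric at $p$. It is perpendicular to both. Let $\phi$ be the state corresponding to its midpoint and $u_0$ its direction, and rescale $\theta$ so that its half-length is 1. In the coordinates $v$, the limit set contains $\pm u_0$ and lies in the hyperplanes $\operatorname{Re}\langle u_0|v\rangle=\pm1$. ∎

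### 2. Two sources with no common good output

From now on, constants may depend on $k$ and $C_0$. Take the equality pair $\nu_\pm$ from Lemma 2. Shift all nodes slightly to the right, keeping $a=\sum t_i$. The moments still agree, and the two values $D_{\rm lo}<D_{\rm hi}$ of $\mathsf D(a,\nu_\pm)$ still satisfy $D_{\rm hi}>C_0D_{\rm lo}$.

Let $J=\operatorname{diag}(t_i)>0$ and $b_\pm=(\sqrt{\nu_\pm(t_i)})_i$. The vector $b_+-b_-$ has no zero entry. Orthonormalizing its images under $I,J,\ldots,J^k$ thus gives a real basis $u_0,\ldots,u_k$ in which $J$ is tridiagonal. Equality of moments says that $b_++b_-$ is orthogonal to $u_0,\ldots,u_{k-1}$. Also $b_+\perp b_-$. Scaling nodes by a constant and masses by its square, and choosing the sign of $u_k$, we may assume $b_\pm=u_k\pm u_0$.

Identify $u_0$ with the vector from Lemma 4, and place $u_1,\ldots,u_k$ in $\mathcal V^\perp$. Define

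$$\rho_+=(1-\theta a)|\phi\rangle\langle\phi|+\theta J-\theta\big(|u_k\rangle\langle\phi|+|\phi\rangle\langle u_k|\big).$$

This is a state for small $\theta$. Let $\rho_-$ be its image under the reflection $u_0\mapsto-u_0$. The source is $\rho_{\pm,U}=U\rho_\pm U^\dagger$, where $U$ fixes $\mathcal V$ and is Haar random on $\mathcal V^\perp$. All these states have the same spectrum.

Let $v=\gamma u_0+v_\perp\in\mathcal V$ be bounded, with $v_\perp\perp u_0,\phi$. To first order in $\theta$, the difference $\rho_\pm-\psi_v$ is a bordered matrix as in Appendix A. Therefore

$$D(\rho_{\pm,U},\psi_v)=\theta\,\mathsf D(a,\mu_\pm)+O(\theta^2),$$

where $\mu_\pm$ is the spectral measure of $J$, extended by zero, at $u_k\pm\gamma u_0+v_\perp$. Part 1 of Lemma 4 gives $d_3(\rho_{\pm,U})\le\theta(D_{\rm lo}+o(1))$.

Now let $\psi_v\in\mathcal S_{n,3}$ with $\|v\|\le R$, and put $\mathsf R=(D_{\rm hi}+J)^{-1}$. Part 2 of Lemma 4 gives

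$$\max_\pm\int\frac{d\mu_\pm}{D_{\rm hi}+t}\ge\mathsf R_{kk}+2|\mathsf R_{0k}|+\mathsf R_{00}-o(1)\ge D_{\rm hi}-a-o(1).$$

For one sign and every $U$, the error of $\psi_v$ is thus at least $\theta(D_{\rm hi}-o(1))$. For large fixed $R$, all remaining hypotheses have error at least $\theta D_{\rm hi}$ for both signs, because $D(\rho_{\pm,U},\phi)=O(\theta)$.

Choose $\theta$ by $\epsilon=\theta(D_{\rm hi}-C_0D_{\rm lo})/2$. For small $\epsilon$, no output satisfies Eq. (1) for sources of both signs. The two transcript laws of a successful learner must then have total variation distance at least $1/3$.

### 3. Replacing the shared unitary by independent ones

Fix the sign. We show that drawing a new $U$ for each block changes the transcript law by $O(\sqrt{nM^3/2^n})$ in total variation. The argument adapts the mutual-information bound on selection bias of Ref. [18].

Let $\tau=\mathbb E\rho_U^{\otimes m}$. Let $\tau_y$ be the corresponding conditional expectation given a partial transcript $y$ of the experiment with shared $U$. Coupling the experiments block by block bounds their distance by the sum over blocks of $\mathbb E_yD(\tau_y,\tau)$.

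For fixed $y$, let $\Pi$ be the projector attaining this trace distance. The function $f(U)=\operatorname{Tr}\Pi\rho_U^{\otimes m}$ is $m$-Lipschitz in Hilbert–Schmidt norm. Haar measure on $U(d)$ has log-Sobolev constant $O(1/d)$ [19], so

$$\log\mathbb E\exp\big(s(f-\mathbb Ef)\big)\le Cs^2m^2/2^n\qquad(s>0).$$

Let $K_y$ be the relative entropy of the posterior of $U$ with respect to Haar measure. The variational formula for relative entropy gives $sD(\tau_y,\tau)\le K_y+Cs^2m^2/2^n$, and hence $D(\tau_y,\tau)\le C'm\sqrt{K_y/2^n}$. Holevo's bound gives $\mathbb EK_y\le nM\log2$. Summing over the $M/m$ blocks proves the claim.

If $M\le c(2^n/n)^{1/3}$, the two transcript laws must therefore remain $1/6$ apart with independent unitaries.

### 4. The information in one block

The off-diagonal entries of $\rho_+$ form the path $u_0,u_1,\ldots,u_k,\phi$. Multiply its edges by signs $s\in\{\pm1\}^{k+1}$ to obtain $\rho_s$. Reflecting an interior vertex flips two adjacent signs and is absorbed by $U$. The Haar average of $\rho_s^{\otimes m}$ thus depends only on $\prod_is_i$.

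A measurement on an averaged block is consequently equivalent to a POVM $\{F_o\}$ on

$$\tau_\pm=\mathbb E\Big[\rho_s^{\otimes m}\,\Big|\,\prod_is_i=\pm1\Big].$$

Put $B=(\tau_+-\tau_-)/2$. For strings $\mathbf x,\mathbf y$ of $m$ vertices, $B_{\mathbf{xy}}=\prod_l(\rho_+)_{x_ly_l}$ if the pairs $\{x_l,y_l\}$ use every edge an odd number of times. Otherwise $B_{\mathbf{xy}}=0$. If $m\le k$, then $B=0$ and the transcript laws coincide. This proves the first bound.

Now let $m\le1/\epsilon$. Since $J>0$, every $\rho_s$ dominates

$$\Gamma_1=(1-C\theta)|\phi\rangle\langle\phi|+c\theta\sum_i|u_i\rangle\langle u_i|.$$

Hence $\tau_-\ge\Gamma=\Gamma_1^{\otimes m}$. As in the Braunstein–Caves inequality [20], write $B=(T\Gamma+\Gamma T)/2$ with $T$ Hermitian. Cauchy–Schwarz gives $(\operatorname{Tr}F_oB)^2\le\operatorname{Tr}(F_o\Gamma)\operatorname{Tr}(F_oT\Gamma T)$. The $\chi^2$ divergence of the outcome laws therefore satisfies

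$$\chi^2\le4\operatorname{Tr}T\Gamma T=8\sum_{\mathbf x,\mathbf y}\frac{|B_{\mathbf{xy}}|^2}{\Gamma_{\mathbf x}+\Gamma_{\mathbf y}}.$$

Suppose there are $i$ positions at which neither string has $\phi$, and $j$ at which exactly one does. A nonzero term has $i\ge k$ and $j\ge1$, and there are at most $(Cm)^{i+j}/(i!\,j!)$ such pairs. We have $|B_{\mathbf{xy}}|\le(C\theta)^{i+j}$. Since $m\theta=O(1)$, the denominator is at least $c'(c\theta)^{i+\lfloor j/2\rfloor}$. Each term is thus at most $\theta(C\theta)^{i+j}$, and

$$\chi^2\le C\theta\sum_{i\ge k,\ j\ge1}\frac{(Cm\theta)^{i+j}}{i!\,j!}=O\big(\theta(m\theta)^{k+1}\big).$$

By the chain rule, the relative entropy between the transcripts is $O(M\theta^2(m\theta)^k)$. Pinsker's inequality requires it to be at least a constant. Since $\theta=\Theta(\epsilon)$, Theorem 4 follows. ∎

## References

[1] J. Bang, K. Cho and J. Jae, *Quantum Occam learning: Sample-supported expressibility for circuit-based quantum learning*, arXiv:2606.12211.

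[2] O. Bousquet, D. Kane and S. Moran, *The optimal approximation factor in density estimation*, COLT (2019).

[3] H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[4] N. I. Achieser, *Theory of Approximation* (Ungar, 1956).

[5] O. V. Lepskii, Theory Probab. Appl. **35**, 454 (1990).

[6] A. K. Ekert et al., Phys. Rev. Lett. **88**, 217901 (2002).

[7] Y. Zhou and Z. Liu, *A hybrid framework for estimating nonlinear functions of quantum states*, npj Quantum Inf. **10**, 62 (2024).

[8] H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang and M. C. Caro, PRX Quantum **5**, 040306 (2024).

[9] C. Bădescu and R. O'Donnell, *Improved quantum data analysis*, STOC (2021).

[10] S. Grewal, V. Iyer, W. Kretschmer and D. Liang, arXiv:2404.03813.

[11] A. Bakshi et al., *Learning the closest product state*, arXiv:2411.04283.

[12] A. Arulandu, I. Diakonikolas, D. Kane and J. Li, arXiv:2510.08472.

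[13] Y. Liu, Q. Wang and Z. Yu, arXiv:2607.03905.

[14] S. Chen, J. Cotler, H.-Y. Huang and J. Li, arXiv:2111.05874.

[15] J. Nöller, V. T. Tran, M. Gachechiladze and R. Kueng, arXiv:2510.08070.

[16] Q. Ye, Z. Liu and D.-L. Deng, *Exponential advantage from one more replica in estimating nonlinear properties of quantum states*, arXiv:2509.24000.

[17] M. G. Krein and A. A. Nudelman, *The Markov Moment Problem and Extremal Problems* (AMS, 1977).

[18] D. Russo and J. Zou, *Controlling bias in adaptive data analysis using information theory*, AISTATS (2016).

[19] E. Meckes and M. Meckes, *Spectral measures of powers of random matrices*, Electron. Commun. Probab. **18** (2013).

[20] S. L. Braunstein and C. M. Caves, Phys. Rev. Lett. **72**, 3439 (1994).
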